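# Structure of the optimal formulae for the product of 2×2 by 2×n matrices over 𝔽₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2017, Covanov listed by computer the optimal decompositions of a few small matrix products over $\mathbb F_2$ and found that some are unique up to automorphisms. We ask which pieces such decompositions are made of when one dimension is unbounded. We answer for the product of $2\times2$ by $2\times n$ matrices over $\mathbb F_2$, whose rank is $\lceil 7n/2\rceil$. Formulae are taken up to change of basis and recombination of products with the same left factor.

For even $n$, every optimal formula is a direct sum of $n/2$ copies of Strassen's formula, which gives the exact number of optimal decompositions. This statement fails over every other field, already for $n=4$. For odd $n$, every optimal formula over $\mathbb F_2$ is block triangular, and all its diagonal blocks but one are Strassen's formula. The remaining block treats a single column, or is one of two explicit formulae with 11 products. Finally, a decomposition over $\mathbb F_2$ with $7n/2+s$ products contains at least $n/2-96s$ independent copies of Strassen's formula.

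## 1. Introduction

The rank of a bilinear map is the least number of products of linear forms needed to evaluate it. Once the rank is known, one may ask for the formulae that reach it.

Strassen [8] multiplies two $2\times2$ matrices with 7 products. To multiply a $2\times2$ matrix $A$ by a $2\times n$ matrix $B$, one can apply his formula to the columns of $B$ two at a time, and spend 4 products on the last column if $n$ is odd. This takes $\lceil 7n/2\rceil$ products, which Hopcroft and Kerr [5] proved optimal over $\mathbb F_2$. We ask whether an optimal formula has to work in this way, or whether it can mix many columns inseparably.

**State of the art.** For $n=2$, the optimal formula is unique up to symmetry. This is due to Hopcroft and Musinski [6] over $\mathbb F_2$ and to de Groote [4] in general.

Barbulescu, Detrey, Estibals and Zimmermann [2] enumerate optimal formulae over finite fields through the spaces spanned by their products. Covanov [3] accelerated this search. Over $\mathbb F_2$, he obtained a single class of optimal spaces for the formats $(2,2,2)$ and $(3,2,3)$. For the format $(2,3,2)$, a permutation of our case $n=3$, he obtained 196 classes after several weeks of processor time.

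More recent work concerns the value of the rank [9, 10, 11]. In particular, the bound $7n/2$ is now known over every field; see [11, Section 2], and [1] for $n=4$. We know of no description of the optimal formulae for any $n\ge4$.

**Contributions.** We regard a formula as a module, so that it has subformulae, quotients and composition factors. Over $\mathbb F_2$ we prove three results, without computer search.

- Theorem 15 shows that a nearly optimal formula coincides with Strassen's on most columns.
- Theorem 16, our main theorem, gives all optimal formulae for even $n$. Corollary 17 counts the optimal spaces and their classes.
- Theorem 19 gives the composition factors of the optimal formulae for odd $n$. Two exceptional formulae on three columns appear, and no larger ones.

Proposition 20 shows that $\mathbb F_2$ is the only field for which Theorem 16 holds. Over an algebraically closed field, there are optimal formulae with no proper subformula for every even $n$ (Proposition 21).

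**Roadmap.** Section 2 sets up the framework and describes the basic formulae. Section 3 revisits the inequalities of Hopcroft and Kerr, whose equality cases we need. Section 4 treats nearly optimal formulae and even $n$, Section 5 treats odd $n$, and Section 6 treats other fields.

## 2. Preliminaries

### 2.1. Problem statement

Let $K$ be a field, $U$ the space of row vectors of length 2, and $W=K^n$. We identify the linear forms in $A$ with $U\otimes K^2$, and the linear forms in $B$ with $U\otimes W$, by
$$(u\otimes v)(A)=uAv,\qquad (u\otimes w)(B)=uBw.$$
A *product* is a bilinear form $a\otimes b:(A,B)\mapsto a(A)b(B)$, with left factor $a$ and right factor $b$.

Put $\Phi_{u\otimes w}(A,B)=uABw$, and extend linearly to define $\Phi_t$ for $t\in U\otimes W$. These forms make up the space $T=T_{2,2,n}$, of dimension $2n$. As in [3], $\mathscr S_r(T)$ is the set of $r$-dimensional spaces that contain $T$ and are spanned by products. The rank $\operatorname{rk}T$ is the least $r$ for which this set is nonempty. The stabilizer $\operatorname{Stab}(T)$ acts by $(A,B)\mapsto(\gamma A\gamma'^{-1},\gamma'B\gamma'')$, with $\gamma,\gamma'\in\mathrm{GL}_2$ and $\gamma''\in\mathrm{GL}_n$ [3, Section 4.2].

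**Definition 1 (Formula).** Fix a nonzero vector $a$ on each line of $U\otimes K^2$. A *formula* on $W$ is a family $M=(M_a)$ of endomorphisms of $U\otimes W$, finitely many of them nonzero, such that
$$\Phi_t=\sum_a a\otimes M_a(t)\qquad\text{for all }t\in U\otimes W.\tag{1}$$
We write $P_a=\operatorname{im}M_a$ and $V=\sum_a a\otimes P_a$. The *length* of $M$ is $r=\sum_a\dim P_a$, and its *defect* is $\delta=2r-7n$. The formula is *free* if $\dim V=r$, and *optimal* if $r=\operatorname{rk}T$.

Choosing a basis of each $P_a$ gives $r$ products that compute $AB$. Changes of these bases are generated by the flips of [7] between products with the same left factor.

An optimal formula is free. Conversely, group a basis of products of a space in $\mathscr S_r(T)$ by left factor. Expanding the $\Phi_t$ in this basis gives a free formula of length at most $r$. If $r=\operatorname{rk}T$, each $P_a$ is the span of the corresponding right factors.

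### 2.2. Formulae as modules

Each $M_a$ is a $2\times2$ array of endomorphisms of $W$, which we call the *entries* of $M$. They make $W$ a module over a free algebra.

**Definition 2.** A *morphism* of formulae is a linear map commuting with all entries. A *subformula* is a subspace invariant under all entries. A formula on $W\ne0$ is *simple* if its only subformulae are $0$ and $W$.

Condition (1) says that certain linear combinations of entries are scalars. Hence subformulae, quotients and direct sums are again formulae. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Thus each of $\dim P_a$, $r$ and $\delta$ is at least the sum of its values on the composition factors.

The *transpose* $M^{\mathrm T}$ attaches the matrix $M_a^{\mathrm T}$ to the form $A\mapsto a(A^{\mathrm T})$. It is a formula of the same length, and its subformulae are the annihilators of those of $M$.

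**Lemma 3.** *Let $M$, $M'$ be formulae on $W$, $W'$, with $M'$ free. A linear map $\varphi:W\to W'$ that sends $P_a$ into $P'_a$ for every $a$ is a morphism.*

*Proof.* We have $\sum a\otimes\varphi M_a(t)=\Phi_{\varphi t}=\sum a\otimes M'_a(\varphi t)$, and the sum of the spaces $a\otimes P'_a$ is direct. ∎

### 2.3. A linear algebra problem over $\mathbb F_2$

From here to the end of Section 5, $K=\mathbb F_2$. We evaluate at the three points of the projective line, as in Karatsuba's formula.

**Notation 4.** Let $v_1,v_2,v_3$ be the nonzero vectors of $K^2$, and let $\xi_l$ be the nonzero linear form vanishing at $v_l$. For $a\in U\otimes K^2$ put $a_l=(1\otimes\xi_l)(a)\in U$. For $b\in U\otimes W$ put $b_l=b(v_l)\in W$. This identifies $a$ and $b$ with triples of sum zero. We call $l$ a *slot*, and we write $[w]_l$ for the triple with $w$ in slot $l$ and zeros elsewhere.

Let $u_1,u_2,u_3$ be the nonzero vectors of $U$. The fifteen left factors are of two kinds:

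- the nine *singular* forms $a^{ij}=u_i\otimes v_j$, which have $0$ in slot $j$ and $u_i$ in the other slots;
- the six *regular* forms, which are the permutations of $(u_1,u_2,u_3)$.

For regular $a$, let $l_i(a)$ be the slot holding $u_i$. The stabilizer permutes the $u_i$ and the slots arbitrarily.

**Proposition 5.** *The linear map $\pi(a\otimes b)=(a_l\otimes b_l)_{l=1,2,3}$, with values in $U\otimes W^3$, has kernel $T$.*

*Proof.* The space of bilinear forms is $U\otimes\operatorname{End}(K^2)\otimes W$, and $T=U\otimes\mathrm{id}\otimes W$. On the middle factor, $\pi$ is $\psi\mapsto(\xi_l(\psi v_l))_l$. This vanishes exactly when all the $v_l$ are eigenvectors of $\psi$, that is, when $\psi$ is scalar. ∎

For $w\ne0$, the *edge* $(i,l,w)$ is the pair of products
$$a^{ij}\otimes([w]_l+[w]_j),\qquad j\ne l.$$
Both have image $u_i\otimes[w]_l$ under $\pi$, and their sum is $\Phi_{u_i\otimes w}$. An edge is thus a schoolbook computation of one inner product.

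**Example 6 (One column).** For $n=1$, the $M_a$ must span $\operatorname{End}(U)$, so the length is at least 4. The formulae of length 4 correspond to the bases of $\operatorname{End}(U)$ made of rank-one matrices.

**Example 7 (Strassen's formula).** Let $a$ be regular, and let $b$ be a triple listing the nonzero vectors of a plane $W$. Take $a\otimes b$ and the three edges $(i,l,b_l)$ with $l=l_i(a)$.

The six edge products are independent, because the three tensors $a_l\otimes b_l$ are. After identifying $W$ with $U$ by $b_l\mapsto a_l$, they are symmetric in the two outer factors of $U\otimes\operatorname{End}(K^2)\otimes W$, whereas $a\otimes b$ is not. So the seven products are independent. Their image under $\pi$ has dimension 3, so their span contains $T$.

We call this formula $S_a$. It is Strassen's formula in suitable coordinates. It is simple, since $7<4+4$. The six $S_a$ are pairwise non-isomorphic, and their endomorphisms are scalar because they preserve the line $P_a$.

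**Example 8 (The formula $\Theta$).** Let $W$ have basis $e,e',d$, and put $f=e+d$, $f'=e'+d$. Consider the two Strassen formulae given by
$$(u_1,u_2,u_3)\otimes(e,f,d)\qquad\text{and}\qquad(u_2,u_1,u_3)\otimes(f',e',d).$$
They share the edge $(3,3,d)$, so they contain twelve products in all, and these span a space containing $T$.

The two displayed products and the six edge products with left factor $a^{ij}$, $j\neq3$, have sum zero. Indeed, the first slot of the left factors contributes
$$u_1\otimes(e,f,d)+u_2\otimes(f',e',d)+u_1\otimes(e,e,0)+u_2\otimes(f',f',0)+u_3\otimes(0,d,d)=0,$$
and the second slot is symmetric. We may therefore delete one product of the common edge. The result is a formula $\Theta$ of length at most 11, and exactly 11 by Corollary 12. The two possible deletions are exchanged by swapping slots 1 and 2.

## 3. The inequalities of Hopcroft and Kerr

The bounds in Lemmas 10 and 11 and Corollary 12 are those of [5]. We prove them in a form that shows what happens at equality. In this section $M$ is a free formula.

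For a subspace $X\subset W^3$, put $X^{(j)}=\{x\in X:x_j=0\}$ and
$$\varepsilon(X)=\sum_l\dim\operatorname{pr}_lX-\dim X\ \ge0.$$
Then $\varepsilon(X)=0$ exactly when $X$ is *split*, meaning that it is the product of its three projections. Moreover,
$$\sum_j\dim X^{(j)}=2\dim X-\varepsilon(X).\tag{2}$$

**Notation 9.** Put $\nu=r-3n$ and $N=\pi(V)$, so that $\dim N=n+\nu$. Define $Q_{ij}\subset W^3$ by $\pi(a^{ij}\otimes P_{a^{ij}})=u_i\otimes Q_{ij}$. It is the isomorphic image of $P_{a^{ij}}$ obtained by erasing slot $j$. Put
$$N_i=\sum_jQ_{ij},\qquad k_i=\sum_j\dim Q_{ij},\qquad g=\sum_{a\text{ regular}}\dim P_a.$$
Thus $r=k_1+k_2+k_3+g$. The edges of $M$ are recorded by the spaces
$$Y_{il}=\{w:[w]_l\in Q_{ij}\text{ for both }j\ne l\}.$$

Since $Q_{ij}\subset N_i^{(j)}$, we get from (2)
$$k_i\le2\dim N_i-\varepsilon(N_i).\tag{3}$$
We say that row $i$ is *full* if $k_i=2\dim N_i$. In that case $Q_{ij}=N_i^{(j)}$ for all $j$, and $N_i=Y_{i1}\times Y_{i2}\times Y_{i3}$.

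**Lemma 10.** *We have $\dim N_i\le\nu$, hence $k_i\le2\nu$. If $\dim N_i=\nu$, then:*

1. *$N\cap(u_i\otimes W^3)=u_i\otimes N_i$;*
2. *the image $\bar N\subset W^3$ of $N$ modulo $u_i$ is $E_1\times E_2\times E_3$, for a decomposition $W=E_1\oplus E_2\oplus E_3$.*

*Proof.* Reduce the left factors by $U\to U/\langle u_i\rangle=K$. The image $\bar V$ of $V$ contains the image of $T$, which has dimension $n$ and is the kernel of the reduced map $\pi$. So $\dim\bar V=n+\dim\bar N$.

The space $\bar V$ is spanned by products with left factor $(0,1,1)$, $(1,0,1)$ or $(1,1,0)$. Those of the $j$th kind form a space that injects into $\bar N^{(j)}$. By (2), $\dim\bar N\ge n+\varepsilon(\bar N)$.

The kernel of $N\to\bar N$ therefore has dimension at most $\nu$, and it contains $u_i\otimes N_i$. In case of equality we get assertion 1, and $\bar N=E_1\times E_2\times E_3$ is split of dimension $n$. The right factors of the products of $\bar V$ have their slots in $E_1+E_2+E_3$. Since $\bar V$ contains the image of $T$, this sum is $W$. ∎

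Let $\Lambda_{ij}$ consist of $a^{ij}$ and the two regular forms with $a_j=u_i$. These nine sets are the triples made of two regular forms and their sum, when that sum is singular.

**Lemma 11.** *We have $\sum_{a\in\Lambda_{ij}}\dim P_a\le\nu$.*

*Proof.* By symmetry, we may assume that $\Lambda_{ij}$ consists of the nonzero forms vanishing at the identity and at $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Sort the other forms into three groups according to their values at these two matrices, and add up the $M_a$ in each group. By (1), the sums are $X+1$, $X+J$ and $X$ for some endomorphism $X$, where $J^2=0$ and $\dim\ker J=n$. It suffices to show that their ranks add up to at least $3n$.

Let $R_0,R_1,R_2$ be their kernels, and consider a relation $t_0+t_1+t_2=0$ with $t_m\in R_m$. Applying $X$ gives $t_0=Jt_1$, so $t_0\in R_0\cap\ker J$. If $t_0=0$, then $t_1=t_2\in R_2\cap\ker J$. Since $R_0\cap R_2=0$, the relations form a space of dimension at most $n$. Thus $\sum\dim R_m\le2n+n$, as required. ∎

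Summing over $j$ gives $k_i+g\le3\nu$. Equivalently,
$$k_{i}+k_{i'}\ge3n-2\nu\qquad(i\ne i').\tag{4}$$
Together with $k_i\le2\nu$, this gives $\nu\ge n/2$. Direct sums of Examples 6 and 7 give the matching upper bound.

**Corollary 12 (Hopcroft–Kerr).** *The rank of $T$ is $\lceil7n/2\rceil$. Every formula has $\delta\ge0$, and the optimal ones are those with $\delta\le1$.*

We say that a subspace $W'\subset W$ *carries* $\sum_a\dim(P_a\cap(U\otimes W'))$ products.

**Lemma 13.** *Suppose that $W'$ has dimension $n'$ and carries $r'$ products. Then $2r'\le7n'+\delta$. If $\delta\le1$ and $2r'\ge7n'$, then $W'$ is a subformula.*

*Proof.* The images $\bar P_a$ in $U\otimes(W/W')$ have total dimension $r-r'$, and $\sum a\otimes\bar P_a$ contains the space $T$ of $W/W'$. Corollary 12 gives $2(r-r')\ge7(n-n')$, which is the first claim.

Under the additional hypotheses, $r-r'\le\lceil7(n-n')/2\rceil$, so the sum $\sum a\otimes\bar P_a$ is direct. For $t\in U\otimes W'$, reducing (1) modulo $W'$ then shows that every $M_a(t)$ lies in $U\otimes W'$. ∎

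## 4. Finding Strassen's formula inside a formula

### 4.1. Nearly optimal formulae

Let $N^0=\sum_{i,l}u_i\otimes[Y_{il}]_l$ be the part of $N$ that comes from edges. For $\{i,i',i''\}=\{1,2,3\}$, put $Z_{il}=Y_{i'l}\cap Y_{i''l}$.

In a free formula $Y_{1l}\cap Y_{2l}\cap Y_{3l}=0$, because $a^{1j}+a^{2j}+a^{3j}=0$. A relation $\sum u_i\otimes y_i=0$ forces $y_1=y_2=y_3$. Hence
$$\dim N^0=\sum_{i,l}\dim Y_{il}.\tag{5}$$

**Lemma 14.** *If $M$ is free and $a$ is regular, then*
$$\dim\operatorname{Hom}(S_a,M)\ge\dim P_a-\dim(N/N^0)-\sum_i\dim Z_{i,l_i(a)}.$$

*Proof.* The $b\in P_a$ with $\pi(a\otimes b)\in N^0$ form a subspace of codimension at most $\dim(N/N^0)$. For such a $b$ and for $l=l_i(a)$, write $u_i\otimes b_l=\sum_m u_m\otimes y_m$ with $y_m\in Y_{ml}$. Reducing modulo $u_i$ gives $y_{i'}=y_{i''}$. Thus $b_l\in Y_{il}+Z_{il}$.

So at most $\sum_i\dim Z_{i,l_i(a)}$ further linear conditions ensure that $b_{l_i(a)}\in Y_{i,l_i(a)}$ for all $i$. By Lemma 3, each $b$ satisfying them defines a morphism $S_a\to M$, which sends the triple of Example 7 to $b$. ∎

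**Theorem 15.** *Over $\mathbb F_2$, a free formula of defect $\delta$ has a subformula that is a direct sum of at least $n/2-48\delta$ formulae $S_a$. In particular, every $V\in\mathscr S_r(T)$ contains the seven products of Strassen's formula on each of at least $n/2-48(2r-7n)$ planes whose sum in $W$ is direct.*

*Proof.* Put $k=k_1+k_2+k_3$. We have $\nu=(n+\delta)/2$, so (4) gives $k\ge3n-\frac32\delta$.

If $\{j,j',l\}=\{1,2,3\}$, then $[Y_{il}]_l=Q_{ij}\cap Q_{ij'}$. By Lemma 10, this has dimension at least $\dim Q_{ij}+\dim Q_{ij'}-\nu$. By (5),
$$\dim(N/N^0)\le n+\nu-(2k-9\nu)=6n+5\delta-2k.$$

Put $\zeta=\sum_{i,l}\dim Z_{il}$. Each $Q_{ij}$ contains the direct sum of the $[Z_{i'l}]_l$ with $i'\ne i$ and $l\ne j$. So the space $\sum Z_{il}$, of dimension at most $\zeta$, carries at least $4\zeta$ products. Lemma 13 gives $8\zeta\le7\zeta+\delta$, that is, $\zeta\le\delta$.

We sum Lemma 14 over the six regular forms. Each $Z_{il}$ occurs twice, and $g=(7n+\delta)/2-k$. Therefore
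$$\sum_a\dim\operatorname{Hom}(S_a,M)\ \ge\ g-6(6n+5\delta-2k)-2\delta\ =\ 11k-\tfrac{65}2n-\tfrac{63}2\delta\ \ge\ \tfrac n2-48\delta.$$
The $S_a$ are pairwise non-isomorphic simple modules with only scalar endomorphisms. So the natural map $\bigoplus_aS_a\otimes\operatorname{Hom}(S_a,M)\to M$ is injective. ∎

### 4.2. Application to an even number of columns

**Theorem 16.** *Let $n=2h$. Over $\mathbb F_2$, the optimal formulae are, up to a change of basis of $W$, exactly the direct sums*
$$\bigoplus_{a\text{ regular}}S_a^{\oplus h_a},\qquad\sum_ah_a=h.$$
*The six multiplicities $h_a$ are determined by the formula.*

*Proof.* These sums have length $7h$. Conversely, for $\delta=0$, the subformula of Theorem 15 is all of $W$. Finally, $h_a=\dim P_a$. ∎

**Corollary 17.** *Over $\mathbb F_2$,*
$$\#\mathscr S_{7h}(T_{2,2,2h})=\sum_{h_1+\dots+h_6=h}\frac{\#\mathrm{GL}_{2h}(\mathbb F_2)}{\prod_{m}\#\mathrm{GL}_{h_m}(\mathbb F_2)}.$$
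*The number of classes under the stabilizer is the coefficient of $z^h$ in*
$$\frac1{36}\left(\frac1{(1-z)^6}+\frac6{(1-z^2)^3}+\frac4{(1-z^3)^2}+\frac9{(1-z)^2(1-z^2)^2}+\frac4{(1-z)^3(1-z^3)}+\frac{12}{1-z^6}\right).$$

*Proof.* We first show that $V$ determines $M$. Suppose that $a\otimes b\in V$ with $b\notin P_a$. Exchange it with a basis product that occurs in its expansion and has a left factor $a'\neq a$. This gives an optimal formula in which $\dim P_a$ has increased by one and $\dim P_{a'}$ has decreased by one.

Each Strassen formula uses exactly one form from each $\Lambda_{ij}$. By Theorem 16, the sum in Lemma 11 therefore equals $h$ for every optimal formula. So $a$ and $a'$ belong to the same sets $\Lambda_{ij}$. This is impossible for distinct forms, and hence $P_a=\{b:a\otimes b\in V\}$.

The first count follows, since $\bigoplus S_a^{\oplus h_a}$ has automorphism group $\prod\mathrm{GL}_{h_a}(\mathbb F_2)$.

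The classes correspond to multisets of $h$ regular forms, modulo the action of $\mathfrak S_3\times\mathfrak S_3$ on $\mathfrak S_3$ by left and right multiplication. This action has cycle types $1^6$, $2^3$, $3^2$, $1^22^2$, $1^33$ and $6$, occurring $1,6,4,9,4$ and $12$ times. Pólya's theorem concludes. ∎

The first values are as follows.

| $n$ | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|
| rank | 7 | 14 | 21 | 28 | 35 | 42 |
| classes of optimal spaces | 1 | 3 | 5 | 10 | 15 | 27 |

For $n=2,4,6$, the numbers of optimal spaces are $36$, $322{,}560$ and $504{,}687{,}697{,}920$.

## 5. An odd number of columns

### 5.1. The simple formulae

**Proposition 18.** *Over $\mathbb F_2$, the formulae $\Theta$ and $\Theta^{\mathrm T}$ are simple and inequivalent under the stabilizer. Every simple optimal formula with $n\ge3$ odd is equivalent to one of them.*

*Proof.* If $\Theta$ were not simple, its defect 1 would force a composition factor of dimension 2 and defect 0. This factor would be $S_a$, for one of the two regular forms $a$ in Example 8. Both of these formulae use $a^{31}$ and $a^{32}$, whereas $\Theta$ uses only one of the two. So $\Theta$ and $\Theta^{\mathrm T}$ are simple. Transposition exchanges the roles of $i$ and $j$ in $a^{ij}$. The triples $(k_i)$ are, up to order, $(4,4,1)$ for $\Theta$ and $(4,3,2)$ for $\Theta^{\mathrm T}$, so the two are inequivalent.

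Now let $M$ be simple and optimal, with $n=2h+1$ and $h\ge1$. Then $r=7h+4$, $\nu=h+1$ and $\dim N=3h+2$. Simplicity and Lemma 13 give two facts.

- **(A)** No line of $W$ carries four products. In particular, all $Z_{il}$ are zero.
- **(B)** There is no nonzero morphism $S_a\to M$.

*Step 1: two decompositions of $W$.* Number the rows so that $k_1\ge k_2\ge k_3$. By (4), $k_2+k_3\ge4h+1$. So $k_2\ge2h+1$, and $\dim N_1=\dim N_2=\nu$.

Lemma 10, applied modulo $u_2$ and modulo $u_1$, gives decompositions $W=\bigoplus E_l$ and $W=\bigoplus F_l$ respectively. Put $D_l=E_l\cap F_l$ and $D=\bigoplus D_l$. For any product $a\otimes b\in V$,
$$b_l\in E_l,\ F_l\ \text{ or }\ D_l\qquad\text{according as}\qquad a_l=u_1,\ u_2\ \text{ or }\ u_3.$$
In particular, $Y_{1l}\subset E_l$ and $N_3\subset D_1\times D_2\times D_3$. Since $u_1+u_3=u_2$, Lemma 10 also gives
$$N_1\cap N_3\subset N_2.\tag{6}$$

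Let $G$ be the external direct sum of the $P_a$ with $a$ regular. For $b\in P_a$, write $l_i=l_i(a)$, and let $e(b)$, $f(b)$, $d(b)$ be the entries of $b$ in slots $l_1$, $l_2$, $l_3$. This defines linear maps $e,f,d:G\to W$ with sum zero, and $d(G)\subset D$.

We claim that $e$, and hence $f$, is injective modulo $D$. Both decompositions pass to $W/D$. There $e$ sends $P_a$ into $\bar E_{l_1}\cap\bar F_{l_2}$, and these six intersections are independent. If $b\in P_a$ and $e(b)\in D$, then $b_l\in D_l$ for all $l$. As $\sum b_l=0$, we get $b=0$. This proves the claim, and so
$$\dim N_3\le\dim D\le2h+1-g.\tag{7}$$

*Step 2: row 1 is full.* Otherwise $k_1=k_2=2h+1\ge k_3$, and $k_3+g=3h+2$. But (3) and (7) give $k_3+g\le\lfloor k_3/2\rfloor+2h+1\le3h+1$. So $k_1=2h+2$.

*Step 3: $\dim N_3\le h$.* Suppose that $\dim N_3=h+1$. The three spaces $u_i\otimes N_i$ have total dimension greater than $\dim N$, so $N_1\cap N_2\cap N_3\ne0$. By (A), row 2 is then not full, and $k_2=2h+1$.

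By (7), $g\le h$. Since $k_3\le k_2$, counting products gives $k_3=2h+1$ and $g=h$. So equality holds in (7), and $N_3=D_1\times D_2\times D_3$ is split. Thus $N_1\cap N_3$ contains some $[w]_l\ne0$, which lies in $N_2$ by (6).

In each of rows 2 and 3, we have $Q_{ij}=N_i^{(j)}$ for all but at most one $j$. The line $\langle w\rangle$ therefore carries at least $2+1+1$ products, contrary to (A).

*Step 4: the remaining cases.* We now have $k_3\le2h$, so $(k_2,k_3)$ is one of
$$(2h+2,\,2h),\qquad(2h+2,\,2h-1),\qquad(2h+1,\,2h).$$
In each case $\dim N_3=h$. In the first case all rows are full and $g=h\ge1$. Then $N^0=N$ by (5), and Lemma 14 contradicts (B).

In the other two cases, one of rows 2 and 3 is full, and $g=h+1$. By (7), $\dim D=h$ and $N_3=D_1\times D_2\times D_3$. By (6) and (A), $Y_{1l}\cap D_l=0$. Comparing dimensions gives $E_l=Y_{1l}\oplus D_l$.

Let $z:G\to D$ be the $D$-component of $e$ in this decomposition. For $b\in P_a$, we have $z(b)\in D_{l_1}$. Modulo $u_1\otimes N_1+u_3\otimes N_3$, the element $\pi(a\otimes b)$ equals $u_2\otimes x(b)$, where
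$$x(b)=[z(b)]_{l_1}+[f(b)]_{l_2}.$$
So $x(b)\in N_2$ by Lemma 10. The linear map $x:G\to N_2$ is injective because $f$ is injective modulo $D$, and it is bijective by dimension. It follows that
$$\operatorname{pr}_lN_2=z\Big(\bigoplus_{l_1(a)=l}P_a\Big)\oplus f\Big(\bigoplus_{l_2(a)=l}P_a\Big).$$
Hence $\varepsilon(N_2)=\operatorname{rk}z$. By (3), $\operatorname{rk}z\le2h+2-k_2\le1$.

*Step 5: the case $z=0$.* All three $N_i$ are split. For regular $a$ and $b\in P_a$, we have $[b_{l_i}]_{l_i}\in N_i$ for each $i$. By (2), $Q_{ij}=N_i^{(j)}$ with a single exception, which has codimension one and lies in row 2 or row 3.

The map $d$ is injective on each $P_a$. Otherwise some $e(b)=f(b)\ne0$ spans a line carrying $a\otimes b$ and at least three products from two edges, contrary to (A).

However, $\dim G>\dim D$, and $d$ sends $P_a$ into $D_{l_3(a)}$. So there are regular forms $a\ne a'$ with the same $l_3$, and $b\in P_a$, $b'\in P_{a'}$, such that $d(b)=d(b')\neq0$. After permuting the slots, $a\otimes b$ and $a'\otimes b'$ are the two products displayed in Example 8.

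The space $\langle e(b),e(b'),d(b)\rangle$ has dimension 3 and carries at least $12-1$ products. By Lemma 13 it is all of $W$, and the $N_i$ come from the five edges of that example.

Since $M$ is free, it cannot contain all eight products of the relation in Example 8. So the exceptional $Q_{ij}$ has $j\ne3$, and $M$ is obtained by deleting one of the twelve products. If $i=2$, one of the two Strassen formulae survives, contrary to (B). Thus $i=3$, and $M$ is $\Theta$.

*Step 6: the case $\operatorname{rk}z=1$.* Now $k_2=2h+1$ and row 3 is full. Equality holds in (3) for every row, so $Q_{ij}=N_i^{(j)}$ for all $i,j$. A nonzero $b\in P_a$ with $z(b)=0$ would have $b_{l_i}\in Y_{i,l_i}$ for all $i$, contrary to (B). So $z$ is injective on each $P_a$.

The image of $z$ is a line $\langle w_0\rangle$ in a single $D_l$, say $D_1$. Only the two regular forms with $l_1=1$ can then occur, each with $\dim P_a\le1$. Thus $g=h+1\le2$, which gives $h=1$, $D=D_1$ and $d=0$.

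The regular products are therefore
$$(u_1,u_2,u_3)\otimes(w,w,0)\qquad\text{and}\qquad(u_1,u_3,u_2)\otimes(w',0,w'),$$
where $w_0,w,w'$ is a basis of $W$. Moreover,
$$N_1=[\langle w+w_0,\,w'+w_0\rangle]_1,\qquad N_2=\langle(w_0,w,0),(w_0,0,w')\rangle,\qquad N_3=[\langle w_0\rangle]_1.$$
These data determine $M$, so this case gives at most one class. The formula $\Theta^{\mathrm T}$ is simple and optimal and does not arise in Step 5. Hence this class is that of $\Theta^{\mathrm T}$. ∎

### 5.2. Structure of the optimal formulae

**Theorem 19.** *Let $n$ be odd, and let $M$ be an optimal formula over $\mathbb F_2$.*

1. *In a suitable basis of $W$, the entries of $M$ are simultaneously block triangular. One diagonal block is a one-column formula of length 4, or is equivalent to $\Theta$ or to $\Theta^{\mathrm T}$. All the other diagonal blocks are formulae $S_a$.*
2. *$M$ is a direct sum of formulae $S_a$ and of one optimal formula on at most 191 columns.*

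*Proof.* The defects of the composition factors are nonnegative, have sum at most 1, and have the parity of their dimensions. So one factor has odd dimension and defect 1, and the others have defect 0. Assertion 1 follows from Theorem 16 and Proposition 18.

By Theorem 15, $M$ has a subformula $\Sigma$ of codimension at most 96 that is a direct sum of formulae $S_a$. Applying the same theorem to $M^{\mathrm T}$ gives a subformula $\Sigma'$ of $M$, of dimension at most 96, such that $M/\Sigma'$ is semisimple.

Let $C$ be a submodule complementary to $\Sigma\cap\Sigma'$ in $\Sigma$. It embeds in $M/\Sigma'$, so there is a projection $M\to M/\Sigma'\to C$. Thus $C$ is a direct summand of $M$. Its codimension is odd and at most 192. ∎

## 6. Other fields

We use the fact that $T_{2,2,n}$ has rank $7n/2$ over every field when $n$ is even [11, Section 2]. For $A=(a_{ij})$ and two columns $x,y$, Strassen's products are
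$$\begin{aligned}
m_1&=(a_{11}+a_{22})(x_1+y_2), & m_2&=(a_{21}+a_{22})x_1,\\
m_3&=a_{11}(y_1-y_2), & m_4&=a_{22}(x_2-x_1),\\
m_5&=(a_{11}+a_{12})y_2, & m_6&=(a_{21}-a_{11})(x_1+y_1),\\
m_7&=(a_{12}-a_{22})(x_2+y_2),
\end{aligned}$$
and
$$A\,(x\ \ y)=\begin{pmatrix}m_1+m_4-m_5+m_7&m_3+m_5\\ m_2+m_4&m_1-m_2+m_3+m_6\end{pmatrix}.\tag{8}$$

**Proposition 20.** *Over every field $K\ne\mathbb F_2$, there is an optimal formula for $n=4$ that is not a direct sum of smaller formulae.*

*Proof.* Choose $\lambda\ne0,1$, and let $x,y,z,t$ be the columns of $B$. Compute $m_1,\dots,m_7$. Then apply Strassen's formula to
$$\begin{pmatrix}a_{12}&\lambda a_{11}\\ \lambda a_{22}&\lambda^2a_{21}\end{pmatrix}\begin{pmatrix}z_2&t_2\\ z_1/\lambda&t_1/\lambda\end{pmatrix}=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix}A\,(z\ \ t),$$
but add to its seven right factors, in order, the forms
$$0,\quad\lambda x_1,\quad\lambda(\lambda-1)y_2,\quad(1-\lambda)x_1,\quad\lambda y_2,\quad-\lambda(\lambda x_2+y_2),\quad-(\lambda x_1+y_1).$$
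Expanding shows that the result (8) changes by
$$\begin{pmatrix}\lambda(\lambda-1)m_3-\lambda m_5+\lambda^2m_6&\lambda^2m_5\\ \lambda^2m_2&-\lambda^3m_2+\lambda^2(1-\lambda)m_4+\lambda^2m_7\end{pmatrix}.$$
This can be subtracted without further products, so we have a formula of length 14.

Its left factors are pairwise non-proportional, so every nonzero $P_a$ is a line. If the formula split along $W=W_1\oplus W_2$ with both summands nonzero, each right factor would lie in $U\otimes W_1$ or in $U\otimes W_2$. The factors $x_1+y_2$ and $z_2+t_1/\lambda$ force $W_1,W_2$ to be the planes of the first two and of the last two columns. The factor $z_2+\lambda x_1$ belongs to neither. ∎

**Proposition 21.** *Over an algebraically closed field, there is a simple optimal formula for every even $n=2h$.*

*Proof.* Choose $G,H\in\mathrm{GL}_h(K)$ generic, so that $G$, $H$ and $GH$ are diagonalizable and $G,H$ generate the full matrix algebra. Write row $i$ of $B$ as a pair of vectors $x_i,y_i\in K^h$. Apply Strassen's formula blockwise to
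$$\begin{pmatrix}a_{11}I&a_{12}H\\ a_{21}G&a_{22}GH\end{pmatrix}\begin{pmatrix}x_1&y_1\\ H^{-1}x_2&H^{-1}y_2\end{pmatrix}.$$
Multiplying the second block row of the result by $G^{-1}$ gives $AB$. Each of the seven left blocks becomes diagonal after multiplication by constant invertible matrices, so it costs $h$ products.

Let the entries of this formula act, by transposition, on pairs $(x,y)$. The blocks $m_3$, $m_5$ and $m_6$ share no left factor with any other block. From $m_3$ we get, up to sign, the maps sending $(x,y)$ to $(0,y)$, $(0,H^{-1}y)$ and $(0,G^{-1}y)$. Linear combinations of the entries from $m_5$ and $m_6$ send $(x,y)$ to $(-y,y)$ and to $(0,x+y)$. These five maps generate all endomorphisms of $K^{2h}$, so the formula is simple. ∎

This construction gives nothing new over $\mathbb F_2$, where the only invertible diagonalizable matrix is the identity.

## 7. Conclusions

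Over $\mathbb F_2$, the simple optimal formulae for the product of $2\times2$ by $2\times n$ matrices are, up to symmetry, the one-column formulae of length 4, Strassen's formula, $\Theta$ and $\Theta^{\mathrm T}$. For even $n$, our description of all optimal formulae is complete. For odd $n$, we have not listed the ways of gluing the diagonal blocks. Theorem 19 reduces that list to finitely many cases, with a constant that we did not try to optimize.

Permuting the three factors of the matrix multiplication tensor [6] transfers the results on formulae to the formats $(2,n,2)$ and $(n,2,2)$, with products grouped by their $2\times2$ factor. The numbers of spaces can depend on which factor is the output, and we do not recover the 196 classes of [3] for $(2,3,2)$. A natural next case is $T_{3,2,n}$, which contains the uniqueness result of [3] at $n=3$.
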